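\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\Re}{\mathbb{R}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{A Short Proof of Resilience for a State Estimator\\ for Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the resilience theorem of Kircher, Bako, Blanco and Benallouch. The theorem concerns the estimator which minimizes a quadratic penalty on the dynamics of a discrete-time linear system plus an $\ell_1$ penalty on its outputs. If the system is observable on the estimation horizon, and if the resilience index associated with the number of outliers is below $1/2$, then the estimation error obeys a bound in which the sizes of the outliers do not appear. Our proof removes the outliers before estimating anything. Overwriting them with the fitted outputs keeps the estimate optimal, and the bound then follows from one chain of inequalities and a rescaling. The hypotheses and constants are those of the original theorem, and the error may be measured in any norm.
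\end{abstract}

\section{Introduction}

We are interested in reconstructing the state trajectory of a linear system when a few of its measurements are grossly wrong. Such errors arise from failing sensors or from tampering with transmitted data, and neither their positions nor their sizes are known. An estimator is called resilient if its error stays bounded however large these few errors become.

Penalizing the output residuals by a sum of norms is a well-established way to obtain this behavior, see for instance \cite{Fawzi14}. Kircher, Bako, Blanco and Benallouch \cite{Kircher19} combined an $\ell_1$ output penalty with a quadratic penalty on the dynamics. Their main theorem is an explicit error bound, valid for observable systems when a certain index $p_r$ is below $1/2$. The proof bounds the cost of the estimate from below. It applies the reverse triangle inequality in one direction to the ordinary measurements and in the other direction to the outliers, and then cancels the outlier amplitudes against those in the cost of the true trajectory. Three lemmas on functions with a relaxed homogeneity property support the computation. The same authors later carried this scheme over to time-varying systems and general losses \cite{Kircher22}. The two-way splitting is also the usual method in $\ell_1$ regression \cite[Sec.~4]{Karmalkar19} and in compressive sensing \cite[Ch.~4]{Foucart13}. We know of no proof of the theorem which proceeds otherwise.

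The contribution of this paper is a proof of the theorem of \cite{Kircher19} which does without this splitting and cancellation. We change the data instead: each outlier is replaced by the output that the estimate itself predicts. The estimate is still optimal for the new data, so it suffices to argue as one would if there were no outliers at all.

Two classical ideas are used. The first is that an $\ell_1$ fit remains optimal when observations are moved toward it. For regression this appears in the work of Koenker and Bassett \cite{Koenker78}; Ding and Jiang \cite{Ding17} give a related account of $\ell_1$ robustness through the correction of outliers. The second comes from minimum distance estimation (see, e.g., \cite{Donoho88}): the distance from a best fit to the truth is at most twice the distance from the data to the truth. What we add is the observation that these two facts together yield the resilience theorem. Both are proved below in the form needed, and no external result beyond elementary analysis is invoked.

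\paragraph{Outline} Section \ref{sec:problem} describes the model. Section \ref{sec:estimator} recalls the estimator, gives the only lemma (Section \ref{sec:prelim}), and then states and proves the theorem (Section \ref{sec:main}). An example in which the bound is attained is worked out in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\paragraph{Notations} We write $\|\cdot\|_2$ for the Euclidean norm. For a matrix $M$, $\|M\|_1=\sum_{i,t}|M_{it}|$ is the \emph{entrywise} $\ell_1$ norm. If $\Lambda$ is a set of positions $(i,t)$, then $|\Lambda|$ is its cardinality, and $M_\Lambda$ is the matrix equal to $M$ on $\Lambda$ and to zero elsewhere. A sequence $z_0,\ldots,z_{T-1}$ is identified with the matrix $Z$ having these columns.

\section{The Estimation Problem}\label{sec:problem}

The model is the linear time-invariant system
\begin{equation}\label{eq:sys}
\Sigma:\left\{\begin{aligned}
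x_{t+1}&=Ax_t+w_t\\
y_t&=Cx_t+f_t
\end{aligned}\right.
\end{equation}
with state $x_t\in\Re^n$, output $y_t\in\Re^{n_y}$ and known matrices $A\in\Re^{n\times n}$ and $C\in\Re^{n_y\times n}$. The disturbances $w_t$ and $f_t$ are unknown and arbitrary. Sensors are indexed by $\mathcal{I}=\{1,\ldots,n_y\}$ and times by $\mathcal{T}=\{0,\ldots,T-1\}$.

Observability of $\Sigma$ is understood on the horizon $\mathcal{T}$:
\begin{equation}\label{eq:obs}
CA^tz=0\ \text{ for all } t\in\mathcal{T}\quad\Longrightarrow\quad z=0.
\end{equation}
For $T\geq n$ this is ordinary observability of $(A,C)$. It is also the form in which the assumption is used in \cite{Kircher19}.

\paragraph{Problem} The trajectory $X\in\Re^{n\times T}$ is to be estimated from the data $Y\in\Re^{n_y\times T}$. We want a bound on the error which does not involve the largest of the noise entries $f_{it}$.

\section{Resilience of the Optimization-Based Estimator}\label{sec:estimator}

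Fix $\lambda>0$ and consider on $\Re^{n\times T}$ the nonnegative quadratic form
\[
Q(Z)=\lambda\sum_{t=0}^{T-2}\|z_{t+1}-Az_t\|_2^2 .
\]
The cost and the set-valued estimator of \cite{Kircher19} are
\begin{equation}\label{eq:est}
\begin{aligned}
F_Y(Z)&=Q(Z)+\|Y-CZ\|_1,\\
\Psi(Y)&=\argmin_{Z\in\Re^{n\times T}}F_Y(Z).
\end{aligned}
\end{equation}
We keep $Y$ in the notation because the proof will modify it.

\subsection{Preliminaries}\label{sec:prelim}

The statement of the theorem involves two constants. Given any norm $\|\cdot\|$ on $\Re^{n\times T}$, put
\begin{equation}\label{eq:HD}
H(Z)=\tfrac12 Q(Z)+\|CZ\|_1,\qquad D=\min_{\|Z\|=1}H(Z).
\end{equation}
The minimum exists by continuity and compactness. Since $H(Z)=0$ means that $z_t=A^tz_0$ and $CA^tz_0=0$ for all $t\in\mathcal{T}$, condition \eqref{eq:obs} holds exactly when $H$ vanishes only at $0$, that is, exactly when $D>0$.

\begin{definition}[Resilience index \cite{Kircher19}]
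For an observable system and an integer $0\leq r\leq n_yT$, let
\begin{equation}\label{eq:pr}
p_r=\sup_{Z\neq0}\ \max_{\substack{\Lambda\subset\mathcal{I}\times\mathcal{T}\\ |\Lambda|=r}}\frac{\|(CZ)_\Lambda\|_1}{H(Z)}.
\end{equation}
\end{definition}

Our one tool is a version of the invariance property of \cite{Koenker78}.

\begin{lem}[Moving data onto the fit]\label{lem:move}
Let $\hat X\in\Psi(Y)$ and $\Lambda\subset\mathcal{I}\times\mathcal{T}$. Let $\tilde Y$ be equal to $C\hat X$ on $\Lambda$ and to $Y$ elsewhere. Then $\hat X\in\Psi(\tilde Y)$.
\end{lem}

\begin{proof}
The change of data erases the residuals of $\hat X$ on $\Lambda$, whose total size is $m=\|Y-\tilde Y\|_1$. So for every $Z$, by optimality of $\hat X$ and the triangle inequality,
\[
F_{\tilde Y}(\hat X)+m=F_Y(\hat X)\leq F_Y(Z)\leq F_{\tilde Y}(Z)+m. \qedhere
\]
\end{proof}

\subsection{Proof of the resilience property}\label{sec:main}

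For a threshold $\varepsilon\geq0$, let $\mathcal{J}_\varepsilon$ be the set of $(i,t)\in\mathcal{I}\times\mathcal{T}$ with $|f_{it}|\leq\varepsilon$. The measurements indexed by its complement $\mathcal{J}_\varepsilon^c$ are the outliers. The rest of the noise is measured by
\[
\beta_\Sigma(\varepsilon)=\lambda\sum_{t=0}^{T-2}\|w_t\|_2^2+\sum_{(i,t)\in\mathcal{J}_\varepsilon}|f_{it}|,
\]
whose first term is $Q(X)$.

\begin{theorem}[{Error bound, \cite[Thm.~1]{Kircher19}}]\label{th:main}
Let $\Sigma$ be observable, let $\varepsilon\geq0$ and $r=|\mathcal{J}_\varepsilon^c|$, and suppose that $p_r<1/2$. Then for every norm $\|\cdot\|$ on $\Re^{n\times T}$ and every $\hat X\in\Psi(Y)$, the error $E=\hat X-X$ satisfies
\begin{equation}\label{eq:bound}
\|E\|\leq\max\big(K,\sqrt K\big),\qquad K=\frac{2\beta_\Sigma(\varepsilon)}{D(1-2p_r)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\tilde Y$ as in Lemma \ref{lem:move} with $\Lambda=\mathcal{J}_\varepsilon^c$. The entries of $\tilde Y-CX$ are $f_{it}$ on $\mathcal{J}_\varepsilon$ and $(CE)_{it}$ on $\Lambda$. Hence, by \eqref{eq:pr},
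\begin{equation}\label{eq:truth}
F_{\tilde Y}(X)=\beta_\Sigma(\varepsilon)+\|(CE)_\Lambda\|_1\leq\beta_\Sigma(\varepsilon)+p_rH(E).
\end{equation}
The parallelogram law gives $\frac12Q(E)\leq Q(\hat X)+Q(X)$, and the triangle inequality gives $\|CE\|_1\leq\|\tilde Y-C\hat X\|_1+\|\tilde Y-CX\|_1$. Adding these, and then using Lemma \ref{lem:move} and \eqref{eq:truth}, we get
\begin{equation}\label{eq:chain}
\begin{aligned}
H(E)&\leq F_{\tilde Y}(\hat X)+F_{\tilde Y}(X)\\
&\leq 2F_{\tilde Y}(X)\leq 2\beta_\Sigma(\varepsilon)+2p_rH(E).
\end{aligned}
\end{equation}
Thus $H(E)\leq KD$. Writing $E=sU$ with $s=\|E\|$ and $\|U\|=1$, we obtain
\begin{equation}\label{eq:scale}
KD\geq\tfrac12s^2Q(U)+s\|CU\|_1\geq\min(s,s^2)\,D.
\end{equation}
So $s\leq K$ or $s^2\leq K$, which is \eqref{eq:bound}.
\end{proof}

The quadratic inequality and the rescaling \eqref{eq:scale} are also present in \cite{Kircher19}, where they are drawn from general lemmas; we have only verified them directly. The real difference lies in the treatment of the outliers. Their values are gone from the first line of the proof, so there is no lower bound on the cost to derive, no choice between two reverse triangle inequalities, and no collection of signed sums to regroup into $H$. The first two inequalities of \eqref{eq:chain} treat all measurements alike and are simply the argument for $r=0$.

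The proof also explains the form of the result. Without outliers, the error measured by $H$ is at most twice the noise. By \eqref{eq:truth}, $r$ outliers of any size act like extra noise of size at most $p_rH(E)$. The error therefore feeds back into itself with gain $2p_r$, and $p_r<1/2$ is the condition that this gain be less than one.

Taking $\varepsilon=0$ and $w_t=0$ for all $t$ gives $K=0$, which is the exact recovery statement of \cite[Cor.~1]{Kircher19}. Although it is not needed for the theorem, we note that comparing $\hat X$ with the midpoint of $X$ and $\hat X$ halves the contribution of the process noise to $K$.

\begin{coro}\label{cor:half}
Under the hypotheses of Theorem \ref{th:main}, the bound \eqref{eq:bound} remains true when the numerator $2\beta_\Sigma(\varepsilon)$ of $K$ is replaced by
\[
\lambda\sum_{t=0}^{T-2}\|w_t\|_2^2+2\sum_{(i,t)\in\mathcal{J}_\varepsilon}|f_{it}|.
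\]
\end{coro}

\begin{proof}
Keep the same $\tilde Y$ and let $M=(X+\hat X)/2$. By Lemma \ref{lem:move}, the parallelogram law and the convexity of $\|\cdot\|_1$,
\[
2F_{\tilde Y}(\hat X)\leq2F_{\tilde Y}(M)\leq F_{\tilde Y}(\hat X)+F_{\tilde Y}(X)-\tfrac12Q(E).
\]
Hence $\frac12Q(E)\leq F_{\tilde Y}(X)-F_{\tilde Y}(\hat X)$. The triangle inequality and $Q(\hat X)\geq0$ give $\|CE\|_1\leq F_{\tilde Y}(\hat X)+F_{\tilde Y}(X)-Q(X)$. Adding these and using \eqref{eq:truth},
\[
H(E)\leq2\beta_\Sigma(\varepsilon)-Q(X)+2p_rH(E).
\]
The new numerator is $2\beta_\Sigma(\varepsilon)-Q(X)$, so \eqref{eq:scale} applies with the new value of $K$.
\end{proof}

\section{Illustrative Example}\label{sec:example}

We show that equality can hold in \eqref{eq:bound}, for any $T\geq1$ and $\lambda>0$. Consider a scalar state read by $2k$ identical sensors,
\[
A=0,\qquad C=\begin{pmatrix}1&\cdots&1\end{pmatrix}^\top\in\Re^{2k},
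\]
and measure the error in the norm $\|\cdot\|_1$. Let $r\leq k$. We have $H(Z)\geq2k\|Z\|_1$, and $\|(CZ)_\Lambda\|_1\leq r\|Z\|_1$ whenever $|\Lambda|=r$. Both are equalities for $Z=(1\ 0\ \cdots\ 0)$ and $\Lambda\subset\mathcal{I}\times\{0\}$. Therefore $D=2k$ and $p_r=r/(2k)$.

Let $X=0$, so that $w_t=0$, and let $f_t=0$ for $t\geq1$. Choose $N>\varepsilon\geq1$, and let $f_0$ have $k$ entries equal to $0$, $k-r$ entries equal to $\varepsilon$ and $r$ entries equal to $N$. Then $\beta_\Sigma(\varepsilon)=(k-r)\varepsilon$. The cost separates over time, and its minimizers are the trajectories $(a\ 0\ \cdots\ 0)$ in which $a$ is a median of the entries of $f_0$.

If $r<k$, the medians fill the interval $[0,\varepsilon]$, while
\[
K=\frac{2(k-r)\varepsilon}{2k(1-r/k)}=\varepsilon\geq1.
\]
The estimate with $a=\varepsilon$ thus attains the bound \eqref{eq:bound}. For this estimate, Lemma \ref{lem:move} lowers the $r$ outliers from $N$ to $\varepsilon$, and every inequality in \eqref{eq:chain} is an equality.

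If $r=k$, then $p_r=1/2$ and $\beta_\Sigma(\varepsilon)=0$, but the medians fill $[0,N]$ with $N$ arbitrarily large. So no bound independent of the outliers can hold for all minimizers under the weaker hypothesis $p_r\leq1/2$.

\section{Conclusion}\label{sec:conclusion}

We have reproved the error bound of \cite{Kircher19} under its original hypotheses, namely observability on the horizon and $p_r<1/2$. Moving the outliers onto the fitted outputs reduces the theorem to the outlier-free argument, with an additional noise term that $p_r$ controls by definition. Under the same hypotheses, the reduction also halves the coefficient of the process noise. Since Lemma \ref{lem:move} uses no property of $Q$, it may be useful for estimators which pair the $\ell_1$ output penalty with other penalties on the dynamics.

\end{document}
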